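# Kramers-Wannier duality and lower bounds on the coherent information of CSS codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent information of a Calderbank-Shor-Steane (CSS) code under independent bit and phase flips is governed by random statistical mechanical (SM) models. Their disorder-free versions obey Kramers-Wannier duality, but tend to overestimate the threshold. Here we ask how much protection they guarantee. We construct a decoder whose residual error follows a disorder-free model exactly, and deduce that the coherent information at Nishimori coupling $\beta$ is at least the Rényi-2 coherent information at $\beta/2$. This yields the optimal lower bound on the decoding threshold in terms of the Rényi threshold of any integer index $m\ge2$. Duality then survives as an inequality: under independent $X$, $Y$ and $Z$ flips, every qubit stabilizer code has nonnegative coherent information if the single-qubit error has Rényi-1/2 entropy at most one bit. For self-dual CSS families with a fixed number of logical qubits, a symmetry that is transitive on qubits and irreducible on logical $X$ operators forces a threshold of at least $4.49\%$. No assumption on distance or check weight is needed.

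## I. Introduction

The optimal threshold of a quantum code marks the noise level at which its logical information is lost. For CSS codes, this point is tied to a phase transition of a random SM model along the Nishimori line [1]. Niwa and Lee [2] made the connection exact at the level of the coherent information. They also noted that the two SM models of a CSS code are Kramers-Wannier dual without frustration, and that the duality is no longer exact for the random ensembles.

Disorder-free models are far better understood, and they describe the Rényi quantities of the decohered code [3,4]. The general comparisons known to us run in one direction. Decodability implies order in the disorder-free model [5], and the Rényi coherent information increases with the integer index [6] (see also [7]). Duality gives accurate estimates of thresholds near $11\%$ [8,9], but these estimates are not bounds. Rigorous lower bounds usually come from counting error clusters, which requires sparse checks and a large distance [1,10].

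For a classical linear code, the conditional entropy can be bounded through its weight enumerator or its erasure performance [11–14]. Refs. [12,13] use such bounds to limit the coherent information from above. The information lost by a quantum code, however, is a *difference* of two classical entropies. For a topological code both are extensive, so separate bounds on them do not control it.

Here we ask what the disorder-free model, and hence duality, guarantees about the true decoding problem. For every CSS code under independent bit and phase flips, we prove the left half of

$$I_c^{(2)}(\beta_x/2,\beta_z/2)\le I_c(\beta_x,\beta_z)\le I_c^{(2)}(\beta_x,\beta_z).\tag{1}$$

The right half is due to Vijay, Colmenarez and Lee [6]. The factor of two is optimal, even for local codes in two dimensions. We extend the bound to every integer Rényi index and to $Y$ noise, and combine it with duality. In particular, the toric code and the hexagonal color code have thresholds of at least $4.49\%$. Counting self-avoiding walks gives $3.73\%$ for the toric code [1].

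Section II reviews the disorder-free models, and Section III fixes the noise and the diagnostics. Section IV contains the results and examples, and Section V lists open questions. Two technical steps are given in the appendices.

## II. Background

We write errors as vectors in $V=G^n$ and describe a decoding problem by a *pair* of subspaces $\mathsf S\subset\mathsf N\subset V$. The coset $E+\mathsf N$ is the syndrome of the error $E$. A decoder succeeds if it identifies $E+\mathsf S$.

A CSS code with $k$ logical qubits has two pairs with $G=\mathbb F_2$:

$$(\mathsf S_x,\mathsf N_x)=(\operatorname{Im}H_x^T,\ker H_z),\qquad(\mathsf S_z,\mathsf N_z)=(\mathsf N_x^\perp,\mathsf S_x^\perp).$$

We call the code *self-dual* if a qubit permutation maps one pair to the other. A general stabilizer code has one pair with $G=\mathbb F_2^2$, its stabilizer and normalizer.

Let $|c|$ count the nonzero sites of $c$, and define

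$$W_A(w)=\sum_{c\in A}w^{|c|},\qquad\Phi(w)=\log\frac{W_{\mathsf N}(w)}{W_{\mathsf S}(w)}.$$

Writing $c=l+H_x^T\sigma$ and $w=e^{-2K}$ shows that $W_{l+\mathsf S_x}$ is proportional to the partition function of the disorder-free model SM$_x$, at coupling $K$ and with a domain wall $l$. Thus $\Phi\to0$ means that domain walls are suppressed.

Let $(1+w)(1+w^*)=2$. The MacWilliams identity $W_{U^\perp}(w^*)=(1+w^*)^nW_U(w)/|U|$, applied to $\mathsf S_x$ and $\mathsf N_x$, gives Kramers-Wannier duality in the exact form

$$\Phi_x(w)+\Phi_z(w^*)=k\log2.\tag{2}$$

We also use the Griffiths-Kelly-Sherman (GKS) inequality [15]. A distribution on a finite $\mathbb F_2$ vector space is *ferromagnetic* if it is proportional to $\exp\sum_\chi J_\chi\chi$, where the $\chi$ are characters and $J_\chi\ge0$. The inequality says that every $\langle\chi\rangle$ is then nondecreasing in every coupling. The indicator of a subspace is an average of characters. Hence the probability of a subspace cannot decrease when couplings are raised. Sending couplings to infinity shows that conditioning on another subspace cannot decrease it either.

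## III. Setup

The error has a product distribution $P(e)=\prod_iP_1(e_i)$ with full support. For bit flips at rate $0<p<1/2$,

$$P_1(e)\propto\exp[\beta(-1)^e],\qquad e^{-2\beta}=\frac p{1-p}.$$

Phase flips are treated in the same way. We write $P(y)$ for the total probability of a coset $y$.

The *deficit* of a pair is the conditional entropy $\Delta=H(E+\mathsf S\mid E+\mathsf N)$. The coherent information is $I_c=k\log2-\Delta$ for a stabilizer code, and $I_c=k\log2-\Delta_x-\Delta_z$ for a CSS code under independent bit and phase flips [2,6]. The Rényi coherent information $I_c^{(m)}$ is given by the same formulas with

$$\Delta^{(m)}=\frac1{m-1}\log\frac{\sum_{s\in V/\mathsf N}P(s)^m}{\sum_{y\in V/\mathsf S}P(y)^m}.$$

For noise generated by independent flips, Theorem 1 of Ref. [6] states that

$$\Delta\ge\Delta^{(2)}\ge\Delta^{(3)}\ge\cdots.\tag{3}$$

For a family of pairs, $p_{\rm th}^{\rm coh}$ is the largest rate such that $\Delta\to0$ at all smaller rates. We define $p_{\rm th}^{(m)}$ from $\Delta^{(m)}$ in the same way.

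Finally, we introduce the Bhattacharyya weights

$$\zeta(c)=\sum_e\sqrt{P(e)P(e+c)},\qquad\zeta(A)=\sum_{c\in A}\zeta(c).$$

For bit flips, $\zeta(c)=z^{|c|}$ with $z(p)=2\sqrt{p(1-p)}=1/\cosh\beta$. Expanding the squares in $\Delta^{(2)}$ shows that $\log[\zeta(\mathsf N)/\zeta(\mathsf S)]$ is the Rényi-2 deficit of the noise proportional to $\sqrt P$. In particular,

$$\Phi(z)=\Delta^{(2)}(\beta/2).\tag{4}$$

## IV. Results

### A. Removing the disorder by adding noise

Our starting point is the following property of the noise.

**(A)** For each $c\in V$ there is a random vector $u_c$, independent of $E$, such that $E+u_c$ has the distribution $\sqrt{P(e)P(e+c)}/\zeta(c)$.

For bit flips, the target distribution equals $P_1$ at sites with $c_i=0$ and is uniform at the other sites. We may therefore take $u_c$ uniform on the support of $c$. This factorization is the one behind Ginibre's duplicate variables [16]. We use it as an operation that a decoder can perform. Note that (A) passes to product distributions.

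Let $f=\sqrt P$ and $F(e)=\sum_{c\in\mathsf N}f(e+c)$. Given the syndrome of $E$, the decoder proceeds as follows.

1. Draw $c\in\mathsf N$ with probability $\zeta(c)/\zeta(\mathsf N)$, and then draw $u=u_c$, both independently of $E$.
2. Compute the syndrome of $e=E+u$ by linearity.
3. Draw $e'\in e+\mathsf N$ with probability $f(e')/F(e)$, and output $\hat E=e'+u$.

By (A), the distribution of $e$ is

$$\sum_{c\in\mathsf N}\frac{\zeta(c)}{\zeta(\mathsf N)}\,\frac{f(e)f(e+c)}{\zeta(c)}=\frac{f(e)F(e)}{\zeta(\mathsf N)}.$$

The random partition function $F(e)$ cancels against the denominator in step 3. Thus

$$\Pr(e,e')=\frac{f(e)f(e')}{\zeta(\mathsf N)}\,\mathbf 1[e+e'\in\mathsf N].\tag{5}$$

The residual error is $E+\hat E=e+e'$. Summing (5) at fixed $e+e'$ gives our first result.

**Theorem 1.** *For any pair and any noise satisfying (A), the residual error of this decoder equals $c\in\mathsf N$ with probability $\zeta(c)/\zeta(\mathsf N)$. Its success probability is exactly $\zeta(\mathsf S)/\zeta(\mathsf N)$, which is $e^{-\Phi(z)}$ for bit flips.*

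The decoder need not be efficient.

### B. Coherent information via repetition

We next turn the success probability into an entropy bound. For $l\in\mathsf N/\mathsf S$, define

$$B(l)=\sum_{y\in V/\mathsf S}\sqrt{P(y)P(y+l)},\qquad R(l)=\frac{\zeta(l+\mathsf S)}{\zeta(\mathsf S)}.$$

We show that $B(l)\le R(l)$ by the tensor power trick. Both sides equal one for $l=0$, so let $l\ne0$.

Take $r$ independent copies, put $\mathbf l=(l,\dots,l)$, and apply Theorem 1 to the pair $\mathsf S^r\subset\mathsf S^r+\{0,\mathbf l\}$. The decoder fails with probability $R^r/(1+R^r)$. Each syndrome contains two classes, so every decoder fails with probability at least

$$q_r=\frac12\sum_{\mathbf y\in(V/\mathsf S)^r}\min\{P(\mathbf y),P(\mathbf y+\mathbf l)\}.$$

Let $Q(y)=\sqrt{P(y)P(y+l)}/B$ and $\Lambda(y)=\frac12\log[P(y)/P(y+l)]$. The shift $y\mapsto y+l$ preserves $Q$ and reverses $\Lambda$. Hence $\Lambda$ has mean zero under $Q$, with some finite variance $v$. By Jensen's inequality,

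$$q_r=\tfrac12B^r\,\mathbb E_{Q^{\otimes r}}\,e^{-|\sum_j\Lambda(y_j)|}\ge\tfrac12B^re^{-\sqrt{rv}}.\tag{6}$$

Since $q_r\le R^r$, taking $r$th roots and letting $r\to\infty$ gives $B\le R$.

Any distribution $\pi$ satisfies $H(\pi)\le H_{1/2}(\pi)=2\log\sum\sqrt\pi$. We apply this to the posterior at each syndrome and use concavity of the logarithm:

$$\Delta\le\log\sum_s\Big(\sum_{y\subset s}\sqrt{P(y)}\Big)^2=\log\sum_lB(l)=:\Delta_{\max}.$$

Summing $B(l)\le R(l)$ over $l$, we obtain the following.

**Theorem 2.** *For any pair and any noise satisfying (A), $B(l)\le R(l)$ for all $l$, and*

$$\Delta\le\Delta_{\max}\le\log\frac{\zeta(\mathsf N)}{\zeta(\mathsf S)}.\tag{7}$$

Together with (3) and (4), this proves (1). For $\mathsf S=0$, Eq. (7) is the usual Bhattacharyya bound. The gain lies in the denominator $\zeta(\mathsf S)$, which grows exponentially with $n$ for a topological code.

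### C. Higher Rényi indices

For bit flips and an integer $m\ge2$, let

$$w_m(p)=\frac{\cosh[(m-2)\beta]}{\cosh(m\beta)}.$$

Like $z(p)$, this function increases continuously from $0$ to $1$. In Appendix A we show from the GKS inequality that $\Delta^{(m)}(p)\ge\Phi(w_m(p))$. Theorem 2 then reverses the hierarchy (3).

**Theorem 3.** *For any binary pair under bit flips and any integer $m\ge2$, we have $\Delta(p')\le\Delta^{(m)}(p)$ when $z(p')=w_m(p)$. Consequently, every family satisfies*

$$w_m(p_{\rm th}^{(m)})\le z(p_{\rm th}^{\rm coh})\le z(p_{\rm th}^{(m)}).\tag{8}$$

*For each value of $p_{\rm th}^{(m)}$ in $(0,1/2)$, each end of (8) is attained by a family of CSS codes.*

The upper bound follows from (3), and the extremal families are given in Sec. IV G. In particular, a family has a positive decoding threshold if and only if one of its Rényi thresholds of integer index $m\ge2$ is positive.

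### D. Correlated flips

Now let each qubit suffer independent $X$, $Y$ and $Z$ flips at rates below $1/2$, as in Appendix E of Ref. [2]. This class includes depolarizing noise. We check (A) on one site.

Let $g_1,g_2,g_3$ be the three flips, with rates $(1-\theta_a)/2$. Let $\chi_a$ be the nontrivial character of $\mathbb F_2^2$ with $\chi_a(g_a)=1$. The means $\lambda_a=\mathbb E\chi_a$ are $\lambda_1=\theta_2\theta_3$ and its permutations.

Write $P_1\propto\exp\sum_aJ_a\chi_a$, so that $e^{4J_1}=P_1(0)P_1(g_1)/[P_1(g_2)P_1(g_3)]$. Fourier inversion gives

$$P_1(0)P_1(g_1)-P_1(g_2)P_1(g_3)=\tfrac14(\lambda_1-\lambda_2\lambda_3)\ge0.$$

Hence $J_1\ge0$, and likewise for $J_2$ and $J_3$, so $P$ is ferromagnetic. With $t_a=\tanh J_a$, we also have

$$\lambda_1=\frac{t_1+t_2t_3}{1+t_1t_2t_3}\ge t_1.$$

For $c=g_1$, the target distribution in (A) is proportional to $e^{J_1\chi_1}$, so it equals $(1+t_1\chi_1)/4$. We obtain it by adding $u$ with distribution $[1+(t_1/\lambda_1)\chi_1]/4$. The cases $g_2,g_3$ are identical, and $u_0=0$. Therefore Theorems 1 and 2 hold for every stabilizer code under this noise.

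### E. Kramers-Wannier inequalities

We can now transfer duality to the random ensemble. Consider a stabilizer code and single-site weights $\xi(c)$ with $\xi(0)=1$ and $\sum_c\xi(c)=2$. Their symplectic Fourier transform is $2\xi$, because $1+\xi_X-\xi_Y-\xi_Z=2\xi_X$ and similarly for $Y$ and $Z$. Since $|\mathsf S|=2^{n-k}$, the MacWilliams identity gives

$$\sum_{c\in\mathsf N}\prod_i\xi(c_i)=2^k\sum_{c\in\mathsf S}\prod_i\xi(c_i).\tag{9}$$

Let $\Delta_t^{(2)}$ be the Rényi-2 deficit of the noise proportional to $P^t$. Then $\exp(-\Delta_t^{(2)})$ is the probability of $c\in\mathsf S$ under the ferromagnetic weight $P(e)^tP(e+c)^t$ on $V\times\mathsf N$. By the GKS inequality, $\Delta_t^{(2)}$ is nonincreasing in $t$.

Summing over $e$ leaves single-site weights $\xi_t$, normalized by $\xi_t(0)=1$, with total $(\sum P_1^t)^2/\sum P_1^{2t}$. This total is $4$ at $t=0$ and $\exp H_{1/2}(P_1)$ at $t=1/2$. If the latter is at most $2$, the total equals $2$ at some $t\le1/2$. Eq. (9) then gives $\Delta_{1/2}^{(2)}\le\Delta_t^{(2)}=k\log2$, and Theorem 2 applies.

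**Theorem 4.** *For the noise of Sec. IV D, suppose that $H_{1/2}(P_1)\le\log2$. Then every qubit stabilizer code satisfies $\Delta_{\max}\le k\log2$, and hence $I_c\ge0$.*

The condition is necessary for the bound on $\Delta_{\max}$, since a bare qubit has $\Delta_{\max}=H_{1/2}(P_1)$. Some restriction on the input is also necessary. At every positive depolarizing rate, there are input states with negative coherent information [17].

For independent bit and phase flips, the condition reads

$$[1+z(p_x)][1+z(p_z)]\le2.\tag{10}$$

Its boundary is the conjectured duality relation $H(p_x)+H(p_z)\approx\log2$ [8,9], with Shannon entropy replaced by Rényi-1/2 entropy. At equal rates it becomes

$$p\le p_*=\tfrac12\Big(1-\sqrt{2\sqrt2-2}\Big)=0.0449\ldots$$

For depolarizing noise of total rate $p$, we have $\zeta(c)=z_{\rm dep}^{|c|}$ with $z_{\rm dep}=2\sqrt{p(1-p)/3}+2p/3$. The condition is $z_{\rm dep}\le1/3$, or $p\le(2-\sqrt3)/4\approx6.7\%$. The same two self-dual points occur in the upper bounds on $I_c$ of Ref. [12].

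Nonnegative coherent information does not by itself imply decodability, but symmetry closes the gap. A *symmetry* of a pair is a permutation of sites, combined with invertible linear maps on the sites, that preserves $\mathsf S$ and $\mathsf N$. We call a pair *symmetric* if its symmetries act transitively on the sites and irreducibly on $\mathsf N/\mathsf S$. Appendix B proves that such pairs have a single disorder-free transition.

**Lemma.** *Consider symmetric pairs with $n\to\infty$ and fixed $\kappa=\dim(\mathsf N/\mathsf S)\ge1$. Fix $0<w<w'<1$. If $\Phi(w')\le\frac\kappa2\log2$ throughout the family, then $\Phi(w)\to0$.*

Suppose that the $X$ pair of a CSS code is symmetric. Then so is the $Z$ pair, whose logical space carries the dual representation. If (10) is strict, choose $w'>z(p_x)$ with $w'^*>z(p_z)$. By (2), each code has $\Phi_x(w')\le\frac k2\log2$ or $\Phi_z(w'^*)\le\frac k2\log2$. We apply the Lemma to the two resulting subsequences.

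For a stabilizer code, $\kappa=2k$ and (9) gives $\Phi(1/3)=k\log2$, so the Lemma applies with $w'=1/3$. In both cases Theorem 2 converts $\Phi\to0$ into $\Delta\to0$.

**Theorem 5.** *Consider a code family with fixed $k\ge1$ and $n\to\infty$.*

*(a) Suppose that the codes are CSS with symmetric $X$ pairs. If (10) holds strictly, then $\min(\Delta_x,\Delta_z)\to0$. If the codes are also self-dual, then $I_c\to k\log2$ for all $p_x,p_z<p_*$.*

*(b) Suppose that the stabilizer and normalizer form a symmetric pair. Then $I_c\to k\log2$ under depolarizing noise with $p<(2-\sqrt3)/4$.*

The second claim in (a) follows from the first at equal rates, where $\Delta_x=\Delta_z$. Part (b) covers every family of cyclic $\mathbb F_4$-linear $[[n,1]]$ codes, because scalar multiplication permutes the three logical Pauli operators.

### F. Consequences on the Nishimori line

Theorem 2 also bounds the relative entropy between logical sectors, which is the disorder-averaged domain wall free energy [2]. By Jensen's inequality,

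$$\langle\Delta F_l\rangle=\sum_yP(y)\log\frac{P(y)}{P(y+l)}\ge-2\log B(l)\ge2\log\frac{W_{\mathsf S}(z)}{W_{l+\mathsf S}(z)}.$$

Thus a domain wall costs at least twice as much as in the ferromagnet with $e^{2K}=\cosh\beta$.

There is a similar statement for correlations. Take any finite $\pm J$ Ising model on the Nishimori line, allowing multispin interactions. Let $\mathsf N$ consist of the patterns of interactions that can be reversed by flipping spins. A spin product $\sigma_A$ that is invariant under the spin-flip symmetries defines a character of $\mathsf N$, which we extend to a character $\chi$ of $V$.

The Gibbs distribution is the posterior of $E$ given its syndrome. Its disorder-averaged correlation is therefore $[\langle\sigma_A\rangle_\beta]=\mathbb E\mu^2$, where $\mu=\mathbb E[\chi(E)\mid E+\mathsf N]$. In the decoder of Sec. IV A, $u$ is independent of $E$, so

$$\tilde\mu:=\mathbb E[\chi(e)\mid e+\mathsf N]=\mathbb E[\chi(u)\mu\mid e+\mathsf N].$$

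Hence $\mathbb E\mu^2\ge\mathbb E\tilde\mu^2=\mathbb E\chi(e+e')$, where the equality follows from (5). By Theorem 1,

$$[\langle\sigma_A\rangle_\beta]\ge\langle\sigma_A\rangle_K^{\rm ferro},\qquad e^{2K}=\cosh\beta.$$

### G. Examples

#### 1. Example: 2D toric code

**Setup.** On the $L\times L$ torus, $\mathsf N$ is the space of cycles of the square lattice and $\mathsf S$ is the space of boundaries. The code is self-dual.

**SM model.** Let $U(T)$ denote the vectors of a subspace $U$ supported in a set $T$ of sites. Exchanging the order of summation gives

$$W_U(w)=\sum_Tw^{|T|}(1-w)^{n-|T|}|U(T)|.\tag{11}$$

For $U=\mathsf N$, the normalized summand is the random-cluster measure with cluster weight $2$ and edge odds $2w/(1-w)$. Moreover, $e^{-\Phi}$ is the mean of $|\mathsf S(T)|/|\mathsf N(T)|$ in this measure. The ratio equals one unless $T$ contains a noncontractible cycle.

**Threshold.** For $w<\sqrt2-1$, the odds lie below the critical value $\sqrt2$ [18]. The probability of connecting the center of a box to its boundary then decays exponentially, even with wired boundary conditions [19]. A union bound gives $1-e^{-\Phi}\le L^2e^{-cL}$ for some $c>0$ and all large $L$. Thus, for $p<p_*$, both the optimal failure probability and the deficit vanish exponentially in $L$.

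#### 2. Example: 2D color code

**Setup.** Consider the $(6,6,6)$ color code whose faces form the triangular lattice $\mathbb Z[\omega]/(3L)$, with $\omega=e^{2\pi i/3}$. It has $H_x=H_z$ and $k=4$.

**Logical space.** A logical string is labeled by a homology class and a color, and the three colors sum to zero [2]. Thus $\mathsf N/\mathsf S\cong H_1(\mathbb T^2;\mathbb F_2)\otimes\mathbb F_2^2$.

**Symmetry.** The lattice symmetries are transitive on qubits. Translations and the half-turn act trivially on $H_1$, and generate all color permutations, namely $GL_2(\mathbb F_2)$. The $120^\circ$ rotation and a reflection generate $GL_2(\mathbb F_2)$ on $H_1$. The symmetries therefore induce $GL_2(\mathbb F_2)\times GL_2(\mathbb F_2)$. Each factor spans all $2\times2$ matrices, so the action is irreducible.

**Threshold.** Theorem 5 gives $p_{\rm th}^{\rm coh}\ge p_*$. A larger figure, $8.3\%$, is quoted for the $(4,8,8)$ lattice from a count of self-avoiding polygons [20]. Our argument makes no assumption about the shape of logical operators, which can branch in a color code.

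#### 3. Example: generalized Shor codes

**Setup.** Fix $w_0\in(0,1)$, and take $M=\lceil w_0^{-d}\rceil$ blocks of $d$ qubits, with $d\to\infty$. Let $\mathsf N_x$ contain the vectors that are constant on each block. Let $\mathsf S_x$ contain those with an even number of nonzero blocks.

We use the following formula for the repetition pair $0\subset\{0,1^r\}$ at coupling $b$. It follows by expanding $[P(e)+P(e+1^r)]^m$:

$$e^{(m-1)\Delta^{(m)}}=\frac12\sum_{j=0}^m\binom mj\left(\frac{\cosh[(m-2j)b]}{\cosh(mb)}\right)^r.\tag{12}$$

**SM$_x$.** Replacing $\mathsf S_x$ by $0$ can only increase $\Delta^{(m)}$, and leaves $M$ repetition pairs. By (12), $\Delta_x^{(m)}\le2^mMw_m^d$, which vanishes for $w_m(p)<w_0$.

Given the syndrome, the blocks are independent, so the bias of the logical bit is the product of their biases. Its mean absolute value is $(1-2q_d)^M$, where $q_d$ is the optimal failure probability of one block. By (6), $q_d\ge\frac12z^de^{-O(\sqrt d)}$. Hence $\Delta_x\to\log2$ for $z(p)>w_0$.

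Combining both statements with (8) gives $w_m(p_{\rm th}^{(m)})=z(p_{\rm th}^{\rm coh})=w_0$. The lower end of (8) is attained.

**SM$_z$.** Modulo $\mathsf S_z$, the error consists of $M$ independent block parities with bias $\theta^d$, where $\theta=1-2p$. They form a repetition pair with $r=M$ and $\tanh b=\theta^d$. If $\theta^2>w_0$, then $M\theta^{2d}\to\infty$ and majority voting succeeds, so $\Delta_z\to0$. If $\theta^2<w_0$, then $Mb^2\to0$, and (12) gives $\Delta_z^{(m)}\to\log2$. By (3), all thresholds coincide, so the upper end of (8) is attained. This completes the proof of Theorem 3.

**Self-duality.** Take $w_0=w_0^*=\sqrt2-1$, and place the code beside its copy with $X$ and $Z$ exchanged. The result is self-dual, and its disorder-free model has a single transition. Its decoding threshold is exactly $p_*$. These two properties alone therefore cannot guarantee a threshold near $11\%$.

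**Locality.** Fix $w<w_0<z(p)$. Replace every qubit of the toric code by a Shor code with large fixed $d$, which gives a local code in two dimensions. Its function $\Phi_x(w)$ equals that of the toric code at the weight $\tanh(M\operatorname{artanh}w^d)$. For large $d$ this weight is below $\sqrt2-1$, so $\Phi_x(w)\to0$ as $L\to\infty$.

At rate $p$, an inner logical bit with absolute bias $\eta$ can be generated as its likelier value with probability $\eta$, and as a uniform bit otherwise. Revealing which case occurred can only lower $\Delta_x$. It leaves a toric code with independent erasures at rate $1-(1-2q_d)^M$, which exceeds $1/2$ for large $d$. There no-cloning gives $I_c\le0$, and self-duality gives $\Delta_x\ge\log2$. Thus $z$ cannot be replaced by any smaller weight in $\Delta\le\Phi(z)$, even for local codes.

## V. Conclusion

We have shown that, under independent Pauli flips, a disorder-free model bounds the coherent information from below. The mechanism is a decoder that adds correlated noise until the random partition function cancels. For CSS codes under bit or phase flips, the resulting comparison with each integer Rényi threshold is optimal. It also carries Kramers-Wannier duality over to the Nishimori line, as an inequality.

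Several questions remain. We do not know the largest noise level at which $I_c\ge0$ for all stabilizer codes, or the optimal constants in Theorem 5. Our arguments do not cover noninteger Rényi indices. If (1) extends to $I_c^{(\alpha)}(\beta/\alpha)\le I_c(\beta)\le I_c^{(\alpha)}(\beta)$ for $1<\alpha<2$, the replica limit would give the correct threshold for every CSS family.

## Appendix A: Details of the Rényi comparison

We use the ferromagnetic replica representation, as in Refs. [6,7]. For subspaces $U_1,\dots,U_{m-1}$, define

$$\mathcal M(U_1,\dots,U_{m-1})=\sum_{e\in V}\ \sum_{c_j\in U_j}P(e)\prod_{j=1}^{m-1}P(e+c_j).$$

Then $\mathcal M(U,\dots,U)=\sum_{y\in V/U}P(y)^m$. We change the arguments from $\mathsf S$ to $\mathsf N$ one at a time. The $j$th change multiplies $\mathcal M$ by $1/\Pr(c_j\in\mathsf S)$, where the probability refers to the normalized summand after the change.

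This distribution is ferromagnetic. By the GKS inequality, conditioning all other $c_i$ to vanish cannot lower $\Pr(c_j\in\mathsf S)$. After conditioning, $c_j\in\mathsf N$ has the weight

$$\sum_eP(e)^{m-1}P(e+c_j)\propto w_m^{|c_j|}.$$

Each of the $m-1$ factors is therefore at least $e^{\Phi(w_m)}$. This proves $\Delta^{(m)}\ge\Phi(w_m)$.

## Appendix B: Details of the sharp transition

Here we prove the Lemma. The combination of irreducibility and a sharp threshold is borrowed from homological percolation [21].

Let $\phi_w$ be the normalized summand of (11) for $U=\mathsf S$. Let $\mathcal L(T)$ be the image of $\mathsf N(T)$ in $\mathsf N/\mathsf S$. Then

$$e^{\Phi(w)}=\sum_T\phi_w(T)\,|\mathcal L(T)|.\tag{13}$$

We have $\mathsf S(T)+\mathsf S(T')\subset\mathsf S(T\cup T')$ and $\mathsf S(T)\cap\mathsf S(T')=\mathsf S(T\cap T')$. Thus $\phi_w$ satisfies the lattice condition $\phi_w(T\cup T')\phi_w(T\cap T')\ge\phi_w(T)\phi_w(T')$, and increasing events are positively correlated [22].

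Suppose that $\Phi(w)$ does not tend to zero. By (13), along a subsequence there are nonzero classes $l$ with $\phi_w(l\in\mathcal L(T))\ge\epsilon$, for a fixed $\epsilon>0$. By irreducibility, the orbit of $l$ contains a basis of $\mathsf N/\mathsf S$. Symmetry and positive correlation give $\phi_w(\mathcal A)\ge\epsilon^\kappa$ for the increasing event $\mathcal A=\{\mathcal L(T)=\mathsf N/\mathsf S\}$.

We now use the influence theorem of Graham and Grimmett [23]. It provides an absolute constant $c>0$ with the following property. For a strictly positive measure $\phi$ satisfying the lattice condition and an increasing event $\mathcal A$, some site $i$ has

$$I_i:=\phi(\mathcal A\mid i\in T)-\phi(\mathcal A\mid i\notin T)\ge c\min\{\phi(\mathcal A),1-\phi(\mathcal A)\}\frac{\log n}n.$$

By transitivity, this holds here at every site and every parameter $x\in(0,1)$. Adding a site multiplies $|\mathsf S(T)|$ by a factor between $1$ and $4$, so $\phi_x(i\in T)\ge x$ and $\phi_x(i\notin T)\ge(1-x)/4$. Consequently,

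$$\frac{d\phi_x(\mathcal A)}{dx}=\sum_i\frac{\phi_x(i\in T)\,\phi_x(i\notin T)}{x(1-x)}I_i\ge\frac c4\min\{\phi_x(\mathcal A),1-\phi_x(\mathcal A)\}\log n.$$

Integrating from $w$ to $w'$ gives $\phi_{w'}(\mathcal A)\to1$. By (13), $\Phi(w')\to\kappa\log2$ along the subsequence, which contradicts the hypothesis.
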